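# Universality of Large Deviations in the Sherrington–Kirkpatrick Model with Non-Gaussian Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the probability of positive deviations of the free energy of the Sherrington–Kirkpatrick model depends on the distribution of the couplings. We treat every distribution with unit variance, vanishing first and third moments and finite fourth moment, including $J=\pm1$. At all temperatures $0<T\le T_c$, the deviation that has probability $e^{-r}$ is asymptotically the same as for Gaussian couplings, throughout the range $1\ll r\ll N^2$. In particular the Parisi–Rizzo law $L_2(\Delta f)\simeq A\,\Delta f^{12/5}$ holds for all these distributions, with the same $A$, if it holds for one of them. Above $T_c$ universality fails, and we compute the ratio of the two deviations exactly. The proof rests on a comparison inequality for convex functions of independent variables, which remains effective for a negative number of replicas of order $N$.

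---

The typical free energy of a mean-field spin glass does not depend on the details of the disorder: Gaussian and $\pm1$ couplings give the same thermodynamic limit [2,3]. For rare samples this is much less clear. Parisi and Rizzo [1] argued that in the Gaussian Sherrington–Kirkpatrick (SK) model a positive deviation $\Delta f$ has probability $\exp[-N^2L_2(\Delta f)]$. In the spin-glass phase they found $L_2\simeq A\,\Delta f^{12/5}$, with $A$ depending on the model only through $T\dot q(0)$. An entropy of order $N^2$ is enough to change the distribution of every coupling, so the whole function $L_2$ cannot be expected to be universal. With $\pm1$ couplings, for instance, no nonempty event has probability below $2^{-N(N-1)/2}$. We ask whether its leading term is universal.

The rigorous large-deviation results for these models that we know of concern Gaussian disorder. The speed $N^2$ is known for the extreme eigenvalue of a Gaussian matrix [4], and a speed of at least $N^2$ for ground states of spherical models [5]. Deviations of the opposite sign have speed $N$ and are treated in [6–9]. Typical low-temperature fluctuations are treated in [10]. Besides [2,3], the earlier result closest to our question is the central limit theorem of Aizenman, Lebowitz and Ruelle [11]. It shows that above $T_c$ typical fluctuations do depend on the fourth moment of the couplings.

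In this letter we show that the leading term is universal in the spin-glass phase and at the critical point, and not above it. The reason is the marginality that makes the loop expansion of [1] diverge. With $-n$ replicas the distribution of the couplings contributes a term of order $n^2$, which is negligible exactly when the one-loop coefficient of $n^2$ is infinite.

The usual comparison of two disorders replaces the couplings one at a time [2,3]. Applied to the moment of order $-n$ of the partition function, it gives a total error of order $n^4$, which is useless when $n$ is proportional to $N$. We use a different argument in each direction. For the upper bound we run the replacement in the supremum norm over all shifts of the couplings. For the lower bound we reveal the couplings one by one and freeze those whose conditional mean has become too large. This freezing is inspired by partial colouring in discrepancy theory [12].

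Let the couplings $J_{ij}$, $i<j$, be independent with a law $\mu$ such that
$$
E J=0,\qquad EJ^2=1,\qquad EJ^3=0,\qquad EJ^4=3+\kappa<\infty .
$$
We write $\gamma$ for the standard Gaussian law, and $E_\mu$, $E_\gamma$ for averages over independent variables with these laws. Put
$$
Z=2^{-N}\sum_{\sigma\in\{\pm1\}^N}\exp\Big[\frac{\beta}{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big].
$$
Jensen's inequality gives $Z\ge1$. The deviation of $f=-(\beta N)^{-1}\ln Z$ from its mean is measured by $Y=E\ln Z-\ln Z=\beta N\Delta f$. For $n,r>0$ define
$$
K_\mu(n)=\ln E_\mu e^{nY},\qquad y_\mu(r)=\sup\{y:\ P_\mu(Y\ge y)\ge e^{-r}\}.
$$
For $n=|\alpha|N$, the quantity $-K_\gamma(n)/N^2$ is the non-linear part of the function $\Phi(\alpha)$ of [1]. Finally let
$$
\Sigma(\beta)=\sum_{k\ge2}\frac{\beta^{2k}}{2k},\qquad \omega=1+\frac{\kappa\beta^4}{8\,\Sigma(\beta)} .
$$
We have $\omega>0$ because $\kappa\ge-2$. For $\beta\ge1$ the series diverges and $\omega=1$.

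**Theorem 1.** *For every $\beta>0$ there is $C=C(\mu,\beta)$ such that, whenever $n+1\le N/C$,*
$$
\Big(1-C\sqrt{\tfrac{n+1}{N}}\Big)K_\gamma(n)-C(n+1)^2\ \le\ K_\mu(n)\ \le\ K_\gamma(n)+C(n+1)^2 . \tag{1}
$$

**Theorem 2.** *Fix $\beta>0$ and let $N\to\infty$. If $n\to\infty$ with $n=o(N)$, and $r\to\infty$ with $r=o(N^2)$, then*
$$
\frac{K_\mu(n)}{K_\gamma(n)}\to\omega,\qquad\frac{y_\mu(r)}{y_\gamma(r)}\to\sqrt\omega . \tag{2}
$$

Theorem 1 uses two outside results. One is Prékopa's theorem, that marginals of log-concave functions are log-concave [13]. The other is a convexity theorem of W.-K. Chen [14]. Theorem 2 also uses the Parisi formula and results from the recent preprints [8,16,19], which are stated below.

Let us first forget the spins and consider general convex functions. Fix $s,\delta\in(0,1]$. We call a smooth convex function $V$ on $\mathbb R^d$ *flat* if, in each coordinate direction $e$,
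$$
\partial_e^2V\le s,\qquad|\partial_e^jV|\le\delta s^{j/2}\quad(j=3,4,5).
$$
The first derivatives need not be small. Let $\mathcal M$ be the set of bounded functions on $\mathbb R$ of the form $\phi=\int e^{-u}\pi(du)$, where $\pi$ is a probability measure on flat functions of one variable. We write $\|\cdot\|$ for the supremum norm, and put $\ell=s^{-1/2}$ and $\eta=s^{1/4}$.

**Lemma 1.** *Every $\phi\in\mathcal M$ satisfies $(\ln\phi)''\ge-s$, and $\|\phi^{(j)}\|\le Cs^{j/2}\|\phi\|$ for $1\le j\le5$.*

*Proof.* The function $e^{sx^2/2}\phi(x)$ is a mixture of log-convex functions, hence log-convex. This is the first claim. Next, $u(x\pm\ell)\le u(x)\pm\ell u'(x)+\frac12$. Exponentiating and adding the two inequalities gives
$$
\int\cosh(\ell u'(x))\,e^{-u(x)}\,\pi(du)\le\frac{\sqrt e}{2}\,[\phi(x+\ell)+\phi(x-\ell)]\le2\|\phi\| . \tag{3}
$$
Flatness gives $|(e^{-u})^{(j)}|\le Cs^{j/2}(1+|\ell u'|)^je^{-u}$. Together with (3), this justifies differentiation under the integral and proves the second claim. ∎

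For later use we allow a small change of variance. Fix $\tau\in\mathbb R$ and let $\tilde\mu$ be the law of $\sqrt{1+\tau s}\,J$. Theorem 1 needs only $\tau=0$. Until we return to the SK model, $s$ is small, and all constants and error terms depend only on $\mu$ and $\tau$.

By Lemma 1, the remainder of the fourth-order Taylor expansion of $\phi$ at zero is at most $C\|\phi\|s^2x^4\min(1,\sqrt s|x|)$. Dominated convergence gives, uniformly on $\mathcal M$,
$$
E_{\tilde\mu}\phi-E_\gamma\phi=\frac{\tau s}{2}\phi''(0)+\frac{\kappa}{24}\phi''''(0)+o(s^2)\|\phi\| . \tag{4}
$$
Therefore the one-variable errors
$$
\varepsilon_\pm=\sup\{\pm(E_{\tilde\mu}\phi-E_\gamma\phi):\ \phi\in\mathcal M,\ \|\phi\|\le1\}
$$
satisfy $0\le\varepsilon_\pm\le Cs^2$. The main step is to show that in $d$ dimensions these errors simply add.

**Proposition 1.** *There is a constant $C_1$ with the following property. Put $\theta=1-C_1\sqrt s$. Let $V\ge0$ be flat on $\mathbb R^d$, with bounded derivatives, and suppose $E_\gamma[Xe^{-V(X)}]=0$. Then*
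$$
\ln E_{\tilde\mu}e^{-V}\le\ln E_\gamma e^{-V}+d\,[\varepsilon_++o(s^2)], \tag{5}
$$
$$
\theta\ln E_{\tilde\mu}e^{-V/\theta}\ge\ln E_\gamma e^{-V}-d\,[\varepsilon_-+o(s^2)] . \tag{6}
$$

*Proof of (5).* Let $\Psi_k(y)=Ee^{-V(y+X)}$, where the first $k$ coordinates of $X$ have law $\tilde\mu$ and the others have law $\gamma$. Let $\Psi_k^\circ$ be the same average with $X_k$ replaced by zero. Along the $k$-th direction $\Psi_k^\circ$ belongs to $\mathcal M$, so
$$
\Psi_k(y)\le\Psi_{k-1}(y)+\varepsilon_+\|\Psi_k^\circ\| .
$$
The first claim of Lemma 1 and Jensen's inequality give $\Psi_k^\circ\le e^{s/2}\Psi_{k-1}$. Hence $\|\Psi_d\|\le(1+e^{s/2}\varepsilon_+)^d\|\Psi_0\|$. The function $\Psi_0$ is log-concave by Prékopa's theorem, and $\nabla\Psi_0(0)=E_\gamma[Xe^{-V}]=0$. Thus $\|\Psi_0\|=\Psi_0(0)$, and (5) follows. ∎

This argument cannot be reversed, because $\Psi_d$ need not be largest at the origin. For (6) we construct the tilted disorder one coordinate at a time. Each step uses the following lemma, in which $D$ is relative entropy.

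**Lemma 2.** *For a suitable $C_1$ the following holds. Let $\psi\in\mathcal M$ satisfy $\psi(0)=\|\psi\|=1$, and let $|g|\le2\eta$. There is a probability measure $\nu$ on $[-\ell,\ell]$, with mean $g$ and second moment at most $2$, such that*
$$
\theta D(\nu|\tilde\mu)-\int\ln\psi\,d\nu\le\Big(\frac12-2\sqrt s\Big)g^2-\ln E_{\tilde\mu}\psi+o(s^2). \tag{7}
$$

*Proof.* We have $\psi'(0)=0$ and $e^{-sx^2/2}\le\psi\le1$. Consider the probability measure $\bar\mu=z^{-1}\psi1_{[-\ell,\ell]}\,\tilde\mu$. The finite fourth moment gives $z=E_{\tilde\mu}\psi-o(s^2)=1-O(s)$.

For $k=1,2,3$, Lemma 1 shows that $\psi1_{[-\ell,\ell]}$ differs from its Taylor polynomial of degree $3-k$ by at most $C(\sqrt s|x|)^{4-k}$. The first and third moments of $\tilde\mu$ vanish, so the moments of $\bar\mu$ satisfy
$$
\bar m_1=O(s^{3/2}),\quad\bar m_2=1+O(s),\quad\bar m_3=O(s^{1/2}),\quad\bar m_4=O(1).
$$
Let $w(x)$ be $x1_{\{|x|\le1/(16\eta)\}}$ minus its $\bar\mu$-mean. Then $|w|\le1/(8\eta)$, and
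$$
E_{\bar\mu}[xw]=1+O(\eta^2),\quad E_{\bar\mu}w^2=1+O(\eta^2),\quad E_{\bar\mu}w^3=O(\eta),\quad E_{\bar\mu}w^4=O(1).
$$
Take $\nu=(1+\lambda w)\bar\mu$ with $\lambda=(g-\bar m_1)/E_{\bar\mu}[xw]$. Since $|\lambda|\le3\eta$, we have $|\lambda w|\le\frac12$. So $\nu$ is a probability measure with mean $g$ and second moment at most $2$.

For $|t|\le\frac12$ we have $(1+t)\ln(1+t)\le t+t^2/2-t^3/6+t^4$. Therefore
$$
D(\nu|\bar\mu)\le\frac{\lambda^2}{2}(1+C\eta^2)\le\Big(\frac12+C_0\sqrt s\Big)g^2+Cs^{5/2}.
$$
By the definition of $\bar\mu$,
$$
D(\nu|\tilde\mu)-\int\ln\psi\,d\nu=D(\nu|\bar\mu)-\ln z .
$$
Finally, with $p=d\nu/d\tilde\mu$, the Cauchy–Schwarz inequality gives
$$
g^2\le E_{\tilde\mu}[x^2(\sqrt p+1)^2]\;E_{\tilde\mu}(\sqrt p-1)^2\le8D(\nu|\tilde\mu).
$$
Thus $(1-\theta)D(\nu|\tilde\mu)\ge C_1\sqrt s\,g^2/8$, and (7) holds with $C_1=8(C_0+2)$. ∎

*Proof of (6).* Define
$$
Q(V)=-\theta\ln E_{\tilde\mu}e^{-V/\theta},\qquad c_V(m)=\sup_{\lambda\in\mathbb R^d}\big[\lambda\cdot m-\ln E_\gamma e^{\lambda\cdot X-V(X)}\big].
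$$
Let $E^*$ denote the average under the Gaussian measure tilted by $e^{-V}$, and let $m^*=E^*X$. The convex function $c_V$ attains its minimum at $m^*$, where it equals $-\ln E_\gamma e^{-V}$.

We drop the assumption $m^*=0$ and prove by induction on $d$ that
$$
Q(V)\le c_V(m)+d\varepsilon\qquad\text{whenever }\|m\|_\infty\le2\eta. \tag{8}
$$
Here $\varepsilon=\varepsilon_-+o(s^2)\ge0$ is fixed in the last step and does not depend on $d$ or $V$. Inequality (6) is the case $m=m^*=0$. For $d=0$ both sides of (8) equal $V$.

Let $V_t$ be $V$ with its first coordinate set to $t$, and use primes for the remaining coordinates. The Gibbs variational principle gives, for every compactly supported probability measure $\nu$,
$$
Q(V)\le\int Q(V_t)\,\nu(dt)+\theta D(\nu|\tilde\mu). \tag{9}
$$

*First case: $\|m\|_\infty\ge\eta$.* We may assume $|m_1|\ge\eta$, and we freeze this coordinate at $m_1$. Lemma 2 with $\psi=1$ and $g=m_1$ gives a measure $\nu$ with
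$$
\theta D(\nu|\tilde\mu)\le m_1^2/2-2s+o(s^2)\le m_1^2/2-s .
$$
The log-convexity argument of Lemma 1 shows that $t\mapsto Q(V_t)$ has second derivative at most $s$. Its $\nu$-average is therefore at most $Q(V_{m_1})+s$. By (9) and the induction hypothesis,
$$
Q(V)\le c_{V_{m_1}}(m')+m_1^2/2+(d-1)\varepsilon .
$$
It remains to show that $c_{V_{m_1}}(m')+m_1^2/2\le c_V(m)$. For fixed $\lambda'$, the function $\zeta(t)=-\ln E_\gamma e^{\lambda'\cdot X'-V_t(X')}$ is convex by Prékopa's theorem. Bound it below by its tangent at $m_1$, and take $\lambda_1=m_1+\partial_t\zeta(m_1)$ in the definition of $c_V$. This gives
$$
c_V(m)\ge\lambda'\cdot m'+\zeta(m_1)+m_1^2/2 .
$$
Taking the supremum over $\lambda'$ completes this case.

*Second case: $\|m\|_\infty<\eta\le\|m^*\|_\infty$.* The segment from $m$ to $m^*$ contains a point $\hat m$ with $\|\hat m\|_\infty=\eta$. Convexity gives $c_V(\hat m)\le c_V(m)$, and the first case applies to $\hat m$.

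*Third case: $\|m^*\|_\infty<\eta$.* It is enough to prove (8) at $m=m^*$. The function
$$
U(t,y)=-\ln E_\gamma e^{-V(t,\,y+X')}
$$
is convex by Prékopa's theorem. Its diagonal second derivatives are at most $s$ by Lemma 1. Hence every entry of its Hessian is at most $s$ in absolute value.

Gaussian integration by parts gives
$$
E^*[X'\,|\,X_1=t]=-\nabla_yU(t,0),\qquad m^*=-E^*\nabla U(X_1,0).
$$
It also gives $\mathrm{Cov}^*(X_1,X_1+\partial_tU(X_1,0))=1$. Since $\partial_tU$ is nondecreasing in $t$, we get $\mathrm{Var}^*X_1\le1$ and so $E^*|X_1|\le2$. Consequently
$$
\|\nabla U(t,0)\|_\infty\le\eta+s(\ell+2)\le2\eta\qquad(|t|\le\ell).
$$
We can thus apply the induction hypothesis to $V_t$ at its own tilted mean, obtaining
$$
Q(V_t)\le U(t,0)+(d-1)\varepsilon\qquad(|t|\le\ell).
$$

Put $g=-\partial_tU(0,0)$, so that $|g|\le2\eta$, and define $\psi$ by $U(t,0)=U(0,0)-gt-\ln\psi(t)$. Then $\psi$ is log-concave, $\psi\le\psi(0)=1$, and $\psi\in\mathcal M$. Lemma 2 and (9) give
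$$
Q(V)\le(d-1)\varepsilon+U(0,0)-\Big(\frac12+2\sqrt s\Big)g^2-\ln E_{\tilde\mu}\psi+o(s^2). \tag{10}
$$
On the Gaussian side, completing the square gives
$$
c_V(m^*)=U(0,0)-\frac{g^2}{2}-\ln E_\gamma\psi(X+g). \tag{11}
$$
The function $x\mapsto\ln E_\gamma\psi(X+x)$ is concave. Its derivative at zero is $O(s^{3/2})$, because $\psi'(x)=\psi''(0)x+O(s^{3/2}x^2)$. Hence
$$
\ln E_\gamma\psi(X+g)\le\ln E_\gamma\psi+\sqrt s\,g^2+Cs^{5/2}.
$$
Subtracting (11) from (10), we find
$$
Q(V)-c_V(m^*)-(d-1)\varepsilon\le\ln\frac{E_\gamma\psi}{E_{\tilde\mu}\psi}+o(s^2)\le\varepsilon_-+o(s^2).
$$
The last step uses $E_{\tilde\mu}\psi=1-O(s)$. We take the right side as $\varepsilon$, which closes the induction. ∎

We now return to the SK model. Chen [14] proved that for a convex Lipschitz function $F$ of a standard Gaussian vector, $\lambda\mapsto\lambda^{-1}\ln Ee^{\lambda F}$ is convex on $\mathbb R$, its value at zero being $EF$. Let $\varphi$ be this function for $F=\ln Z$. Then $K_\gamma(n)/n=\varphi(0)-\varphi(-n)$, so
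$$
K_\gamma(n)/n\ \text{ is concave},\qquad K_\gamma(n)/n^2\ \text{ is nonincreasing}. \tag{12}
$$

*Proof of Theorem 1.* The function $\ln Z$ is convex in the $d=N(N-1)/2$ couplings. As a function of a single coupling $x$ it has the form $\ln\cosh(bx+h)+\text{const}$, with $b=\beta/\sqrt N$. Thus
$$
\partial_e^2\ln Z\le b^2,\qquad|\partial_e^j\ln Z|\le8b^j\quad(j=3,4,5). \tag{13}
$$
Replacing the couplings one at a time, as in [2,3], gives
$$
|E_\mu\ln Z-E_\gamma\ln Z|\le Cdb^4\le C. \tag{14}
$$
By (13), $n\ln Z$ and $\theta n\ln Z$ are flat with $s=4(n+1)b^2$ and $\delta=1$. Their tilted Gaussian means vanish by the gauge symmetry $J_{ij}\to\sigma_i\sigma_jJ_{ij}$. Take $\tau=0$, and apply (5) to the first function and (6) to the second. Since $s^2d\le C(n+1)^2$, we obtain with (14)
$$
\theta^{-1}K_\gamma(\theta n)-C(n+1)^2\le K_\mu(n)\le K_\gamma(n)+C(n+1)^2 .
$$
By (12), $K_\gamma(\theta n)\ge\theta^2K_\gamma(n)$, and (1) follows. ∎

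To use (1) we must compare $K_\gamma(n)$ with $n^2$. This is where the temperature enters.

**Proposition 2.** *Let the inverse temperature be $\beta_N\to\beta>0$, and let $0<n=o(N)$. Then $2K_\gamma(n)/n^2\to\Sigma(\beta)$. In particular the ratio diverges for $\beta\ge1$.*

We will prove the lower bound by deforming the spectrum of the coupling matrix, and for this we quote two results.

The first is the pressure of orthogonally invariant Ising models. For a nondecreasing function $q:(0,1)\to[0,1]$ put
$$
\chi_q(t)=1-\int_0^1\max(q(x),t)\,dx,\qquad S(q)=\sup_h\Big[\Xi(h)+\frac12\int_0^1qh\Big].
$$
The supremum is over nonnegative nondecreasing step functions, and $\Xi$ is given by the one-site Parisi recursion. Explicitly, let $h=h_i$ on $(x_i,x_{i+1})$, where $0=x_0<\dots<x_k=1$, and put $h_{-1}=0$. Starting from $F_{k-1}=\ln\cosh$, set
$$
F_{i-1}(y)=x_i^{-1}\ln E_\gamma\exp\big[x_iF_i(y+\sqrt{h_i-h_{i-1}}\,X)\big],
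$$
with a plain average for $i=0$. Then $\Xi(h)=F_{-1}(0)-h_{k-1}/2$.

For a compactly supported law $\rho$ and $w>0$, let $z_\rho(w)$ be the solution of $\int(z-x)^{-1}\rho(dx)=w$ to the right of the support. If there is none, let it be the right edge. Put $R_\rho(w)=z_\rho(w)-1/w$ and $R_\rho(0)=\int x\,d\rho$. Suppose that $M_N$ has Haar eigenvectors and a deterministic spectrum converging to $\rho$, with extreme eigenvalues converging to the edges. The main theorem of [16] states that
$$
\frac1NE\ln\Big(2^{-N}\sum_\sigma e^{\beta_N\sigma\cdot M_N\sigma/2}\Big)\to\mathcal F(\rho)=\inf_q\Big[S(q)+\frac\beta2\int_0^1R_\rho(\beta\chi_q(t))\,dt\Big]. \tag{15}
$$

The second result concerns the Parisi functional $\mathcal P(q)$. It is continuous in $L^1$, and on step functions it equals $\Xi(\beta^2q)+\frac{\beta^2}4(1+\int q^2)$. Its minimum is $\lim N^{-1}E_\gamma\ln Z$ [17], and its minimizer $q_\beta$ is unique [18]. For $\beta\le1$ we have $q_\beta=0$ [11]. For $\beta>1$,
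$$
1-\int_0^1q_\beta(x)\,dx=\frac1\beta . \tag{16}
$$
This follows from Lopatto's theorem that the Parisi measure has interval support [19]; see [8, Sec. 1.2, Step 4]. It is the same sum rule that makes the one-loop term of [1] diverge.

*Proof of Proposition 2.* For $\beta_N<1$ we combine Chen's theorem with the second moment, a combination also used in [15]:
$$
\frac{2K_\gamma(n)}{n^2}\le2[\varphi(2)-\varphi(1)]=\ln\frac{E_\gamma Z^2}{(E_\gamma Z)^2}\le-\frac{\beta_N^2+\ln(1-\beta_N^2)}2=\Sigma(\beta_N).
$$
This proves the upper bound for $\beta<1$, and none is needed for $\beta\ge1$.

For the lower bound let $\rho$ be the semicircle law on $[-2,2]$, so that $R_\rho(w)=w$ for $w\le1$. The infimum in (15) is attained at some $q$, by compactness in $L^1$ and lower semicontinuity. Put $\bar\beta=\min(\beta,1)$. We claim that
$$
\beta\chi_q(t)\ge\bar\beta-\beta t . \tag{17}
$$
As $\chi_q$ is 1-Lipschitz, it is enough to check $t=0$, and we may assume $\beta\chi_q(0)\le1$. The second term in (15) is then $\frac{\beta^2}2\int\chi_q=\frac{\beta^2}4(1-\int q^2)$. Letting $h\to\beta^2q$ in the definition of $S$ gives $\mathcal F(\rho)\ge\mathcal P(q)$. But $\mathcal F(\rho)$ is the SK pressure, so $q=q_\beta$. Hence $\beta\chi_q(0)=\bar\beta$, which proves (17).

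Define polynomials by $P_k(2\cos\vartheta)=\sin k\vartheta/\sin\vartheta$ for $k\ge1$. They are orthonormal for $\rho$, with $P_1=1$, $P_2=x$ and $P_k(2)=k$. For $0<w<1$ they satisfy
$$
\frac1{w+w^{-1}-x}=\sum_{k\ge1}w^kP_k(x),\qquad\frac{P_k(x)-P_k(y)}{x-y}=\sum_{i=1}^{k-1}P_i(x)P_{k-i}(y). \tag{18}
$$
Fix $L\ge2$ and put $\Sigma_L=\sum_{k=2}^L\bar\beta^{2k}/(2k)$. Let $P$ be smooth and compactly supported, and equal to $\sum_{k=2}^L\bar\beta^kP_k/k$ on $[-3,3]$. For small $a>0$ the map $T_a(x)=x-aP(x)$ is an increasing diffeomorphism. Let $\rho_a$ be the image of $\rho$ under it.

Let $M$ be a real symmetric matrix with density proportional to $e^{-N\mathrm{Tr}M^2/4}$, and identify $J_{ij}=\sqrt NM_{ij}$. We use the law of $T_a(M)$ as a trial disorder. By the joint density of the eigenvalues, its entropy relative to the law of $M$, divided by $N^2$, tends to
$$
\frac14\int(T_a^2-x^2)\,d\rho-\frac12\iint\ln\frac{T_a(x)-T_a(y)}{x-y}\,d\rho\,d\rho=\frac{a^2}2\Sigma_L+O(a^3). \tag{19}
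$$
The equality follows from orthonormality and the second identity in (18); the terms linear in $a$ cancel.

Next, for each fixed $w\ge0$,
$$
R_{\rho_a}(w)-R_\rho(w)=-a\sum_{k=2}^L\bar\beta^k\min(w,1)^{k-1}+o(a). \tag{20}
$$
For $w=0$ this holds because $\int P\,d\rho=0$. For $0<w<1$ it follows from the first identity in (18) and the implicit function theorem. For $w\ge1$, fix $\epsilon>0$. The Stieltjes transform of $\rho_a$ at $T_a(2)+\epsilon a$ is at most
$$
\frac1{1-Ca}\int\frac{\rho(dx)}{2+\epsilon a-x}=1-\sqrt{\epsilon a}+O(a),
$$
which is less than one for small $a$. Hence $z_{\rho_a}(w)=T_a(2)+o(a)$, which is (20).

The left side of (20) is bounded by $a\|P\|$, so we may integrate (20) by dominated convergence. Insert the same $q$ in the formula for $\mathcal F(\rho_a)$. By (17),
$$
\beta\int_0^1\min(\beta\chi_q(t),1)^{k-1}dt\ge\frac{\bar\beta^k}k,\qquad\text{so}\qquad\mathcal F(\rho_a)\le\mathcal F(\rho)-a\Sigma_L+o(a).
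$$
Formula (15) applies to $T_a(M)$ conditionally on its spectrum. The bound $|\ln Z|\le\beta_NN\|T_a(M)\|_{\rm op}$ permits averaging over the spectrum. The diagonal entries do not contribute, since $\rho_a$ has mean zero. The Gibbs variational principle and (19) now give
$$
\liminf_{N\to\infty}\frac{K_\gamma(aN)}{N^2}\ge a\,[\mathcal F(\rho)-\mathcal F(\rho_a)]-\frac{a^2}2\Sigma_L-O(a^3)\ge\frac{a^2}2\Sigma_L-o(a^2).
$$
By (12), $K_\gamma(n)/n^2\ge K_\gamma(aN)/(aN)^2$ for large $N$. We conclude by letting $a\to0$ and then $L\to\infty$. ∎

*Proof of Theorem 2.* We first show that
$$
K_\mu(n)/K_\gamma(n)\to\omega\qquad\text{if }n=o(N)\text{ and }K_\gamma(n)\to\infty . \tag{21}
$$
By Proposition 2 this contains the first assertion of (2). For $\beta\ge1$ the same proposition gives $(n+1)^2=o(K_\gamma(n))$, so (21) follows from (1).

For $\beta<1$ the hypothesis of (21) means $n\to\infty$, and we must evaluate $\varepsilon_\pm$. Put $s_0=n\beta^2/N$, $s=s_0(1+\sqrt{s_0})$ and $\beta'=\beta/\sqrt{1+\tau s}$. The model with law $\mu$ at $\beta$ is the model with law $\tilde\mu$ at $\beta'$. By (13), $n\ln Z_{\beta'}$ is flat for large $N$, with $\delta=8/\sqrt n\to0$.

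For a flat function $u$ of one variable write $v_1=u'^2/s\ge0$ and $v_2=1-u''/s\in[0,1]$. Then
$$
(e^{-u})''=s(v_1+v_2-1)e^{-u},
$$
$$
(e^{-u})''''=s^2\big[v_1^2-6v_1(1-v_2)+3(1-v_2)^2+O(\delta(1+v_1))\big]e^{-u}.
$$
Given $\epsilon>0$, choose $B\ge1$ so that $v_1^2+6v_1+6v_2\le B(v_1+v_2)+\epsilon\cosh\sqrt{v_1}$ for all $v_1,v_2\ge0$. By (3), every $\phi\in\mathcal M$ with $\|\phi\|\le1$ satisfies $\phi''+s\phi\ge0$ and
$$
|\phi''''-3s^2\phi|\le Bs(\phi''+s\phi)+(2\epsilon+C\delta)s^2 .
$$
Insert this in (4), taking $\tau=-|\kappa|B$ for $\varepsilon_+$ and $\tau=|\kappa|B$ for $\varepsilon_-$. In each case $\phi''(0)+s\phi(0)$ has a nonpositive coefficient, and the remaining multiple of $\phi(0)$ has a nonnegative one. Therefore
$$
\varepsilon_\pm\le\Big[\pm\Big(\frac\kappa8-\frac\tau2\Big)+|\kappa|\epsilon+o(1)\Big]s^2 . \tag{22}
$$

The convex functions $N^{-1}E_\gamma\ln Z_\beta$ converge to $\beta^2/4$ on $(0,1)$, so their derivatives converge locally uniformly. It follows that
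$$
n\,[E_\gamma\ln Z_\beta-E_\gamma\ln Z_{\beta'}]=\Big(\frac\tau2+o(1)\Big)s^2d,
$$
which cancels the term in $\tau$ in (22). Also $s^2d\sim n^2\beta^4/2$. Apply (5) and (6) as in the proof of Theorem 1, and use (14) and Proposition 2 at $\beta'$. We get
$$
\limsup_{N\to\infty}\Big|\frac{2K_\mu(n)}{n^2}-\Sigma(\beta)-\frac{\kappa\beta^4}8\Big|\le|\kappa|\epsilon .
$$
Since $\epsilon$ is arbitrary, (21) is proved.

It remains to pass from moments to probabilities. Define $n_0$ by $K_\gamma(n_0)=r$. Proposition 2 and $r=o(N^2)$ imply $n_0=o(N)$. By convexity and (12), the function $K_\gamma(tn_0)/r$ lies between $\min(t,t^2)$ and $\max(t,t^2)$. Every subsequence thus has a further subsequence along which it converges to some $k(t)$. The limit $k$ is convex and $k(t)/t$ is concave, so $k$ is continuously differentiable on $(0,\infty)$.

Put $\xi=n_0Y/r$. By (21), $r^{-1}\ln E_\mu e^{rt\xi}\to\omega k(t)$ for every $t>0$. We claim that
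$$
\frac{n_0\,y_\mu(r)}r\to\inf_{t>0}\frac{1+\omega k(t)}t . \tag{23}
$$
The right side is at least $\min(1,\omega)>0$. The upper bound in (23) is Chernoff's inequality.

For the lower bound, let $I(t)=\omega[tk'(t)-k(t)]$. This function is continuous and nondecreasing, and $I(0+)=0$. Since $k$ is differentiable, $\xi$ converges in probability to $\omega k'(t)$ under the law tilted by $e^{rt\xi}$. Undoing the tilt gives, for every $\epsilon>0$,
$$
P_\mu\big(\xi\ge\omega k'(t)-\epsilon\big)\ge e^{-r[I(t)+o(1)]} .
$$
Hence the lower limit in (23) is at least $\omega k'(t)$ whenever $I(t)<1$. Moreover
$$
\frac{1+\omega k(t)}t-\omega k'(t)=\frac{1-I(t)}t .
$$
This tends to zero as $t$ increases to $\sup\{t:I(t)<1\}$, whether that supremum is finite or not. So (23) holds.

The same argument applies to $\gamma$, with $\omega$ replaced by one. For $\beta\ge1$ the two limits coincide. For $\beta<1$ Proposition 2 gives $k(t)=t^2$, so the limits are $2\sqrt\omega$ and $2$. This proves the second assertion of (2). ∎

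We can now answer the question about $L_2$. Let $\beta\ge1$ and $A,p>0$. Say that a coupling distribution obeys the law $(A,p)$ if
$$
\lim_{x\downarrow0}\ \limsup_{N\to\infty}\Big|\frac{-\ln P(\Delta f\ge x)}{N^2x^{p}}-A\Big|=0 .
$$
By monotonicity this is equivalent to $y(cN^2)\sim\beta N(c/A)^{1/p}$, as first $N\to\infty$ and then $c\to0$. Theorem 2 holds for every sequence $1\ll r\ll N^2$, so a diagonal argument gives $y_\mu(cN^2)/y_\gamma(cN^2)\to1$ in the same double limit. Therefore **$\mu$ obeys the law $(A,p)$ if and only if the Gaussian distribution does.** We have not derived the value $p=12/5$ predicted in [1]. What we have shown is that neither the exponent nor the coefficient can distinguish $\pm1$ couplings from Gaussian ones.

Our proof has two limitations. The constants grow with $\beta$, so the ground state is not covered. A non-zero third moment would add a term of order $s^{3/2}$ to (4), and the resulting bound would exceed the predicted term $|\alpha|^{12/7}$ in $\Phi(\alpha)$.

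Theorem 2 also identifies the first non-universal term above $T_c$. There it comes from the fluctuations of $\sum J_{ij}^2$, which act as a change of temperature. We conjecture that this mechanism gives the first non-universal term at every temperature, that is,
$$
K_\mu(n)-K_\gamma(n)=\frac{\kappa\beta^4}{16}\Big(1-\int_0^1q_\beta(x)^2\,dx\Big)^2n^2+o(n^2),\qquad1\ll n\ll N .
$$

---

[1] G. Parisi and T. Rizzo, *Universality and deviations in disordered systems*, arXiv:0901.1100.

[2] F. Guerra and F. L. Toninelli, Commun. Math. Phys. **230**, 71 (2002).

[3] P. Carmona and Y. Hu, *Universality in Sherrington–Kirkpatrick's spin glass model*, arXiv:math/0403359.

[4] G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields **120**, 1 (2001); D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. **97**, 160201 (2006).

[5] B. Huang and M. Sellke, *A constructive proof of the spherical Parisi formula*, arXiv:2311.15495.

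[6] M. Talagrand, J. Stat. Phys. **126**, 837 (2007).

[7] H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat, *One-sided large deviations for the ground-state energy of spin glasses*, arXiv:2603.06368.

[8] P. M. Aronow and P. Lopatto, *Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model*, arXiv:2609.09103.

[9] Y. R. Pei, arXiv:2610.06480.

[10] OpenAI, *The low-temperature Sherrington–Kirkpatrick free-energy limiting law*, preprint (2026), github.com/openai/math.

[11] M. Aizenman, J. L. Lebowitz and D. Ruelle, Commun. Math. Phys. **112**, 3 (1987).

[12] S. Lovett and R. Meka, SIAM J. Comput. **44**, 1573 (2015).

[13] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[14] W.-K. Chen, *A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses*, arXiv:2311.08351.

[15] A. Schertzer, arXiv:2606.21360.

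[16] OpenAI, *All-temperature pressure for orthogonally invariant Ising spin glasses*, preprint (2026), github.com/openai/math.

[17] M. Talagrand, Ann. of Math. **163**, 221 (2006).

[18] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).

[19] P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.
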